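# ω-Regular Robustness Is Doubly Exponential for Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informally, a computation satisfies an ω-regular property robustly if many of its letters help satisfaction and few harm it. Fisman and Sudit make this precise by coloring the letters, with green for helpful and red for harmful. The automaton that computes their colors can be exponentially larger than a deterministic parity automaton for the property. We ask whether a smaller automaton could do.

For properties given by nondeterministic Büchi automata with $n$ states, we show that the smallest automaton that outputs the colors has worst-case size $2^{2^{\Theta(n\log n)}}$. The lower bound holds over a fixed alphabet, for prefix-independent languages with two ranks. It applies to every nondeterministic limit-average automaton that merely prefers almost entirely green periods to almost entirely red ones. We also show that, for Büchi specifications, deciding whether a fair system has a lasso computation with an entirely green period is EXPSPACE-complete. For deterministic parity automata with $s$ states, a fixed number of ranks (at least two) and unrestricted alphabets, the worst-case size is $2^{\Theta(s\log s)}$.

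## 1 Introduction

Two computations can satisfy the same specification while one does so comfortably and the other only barely. Fisman and Sudit [10] showed how to extract such a comparison from an ω-regular language alone, refining the five truth values of robust LTL [18]. Each letter of a word receives a color, and the period of a lasso word is judged by its balance of green and red letters. We study the cost of measuring this balance.

**Example 1.1 (Serving all clients).** Let $L^{\rm all}_s$, over $\{1,\dots,s\}$, require every letter to occur infinitely often. Once all letters have appeared, a letter turns out to be green exactly when it is the one read least recently. So $(1\,2\cdots s)^\omega$ is eventually all green. In contrast, $(1\,2\cdots s\;s\cdots2\,1)^\omega$ has one green, one yellow and $s-2$ red letters in every $s$.

**The cost of canonical representations.** The colors are computed by the *robustness automaton* of [10]. Its authors derive from $L^{\rm all}_s$ a lower bound of $2^s$ on its size. They observe that other canonical representations also blow up exponentially: the syntactic family of right congruences [15], the recurrent, limit and colorful families of DFAs [1, 13, 9], and the precise parity automaton [4]. See [7] for recent size bounds on another representation based on natural ranks. Follow-up work on runtime consultants [11] takes the robustness automaton as its input, so its size is the first cost to be paid.

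The similarity ends when the specification is a nondeterministic Büchi automaton. For $n$ states, the families above have size $2^{O(n^2)}$, since their congruences are refined by Büchi's transition profiles. For a fixed number of ranks the same holds for the precise parity automaton, which is then polynomial in the syntactic family [4]. We show that robustness needs one more exponential.

**Our results.** We construct Büchi automata with $O(n)$ states over 18 letters whose robustness automata have more than $2^{(n-1)!}$ states (Theorem 5.5). The bound survives if we allow arbitrary real weights and nondeterminism, and ask only that almost entirely green periods be preferred to almost entirely red ones. An upper bound for all ω-regular languages shows that $2^{2^{\Theta(n\log n)}}$ is the right order (Corollary 6.2). For deterministic automata with a fixed number of ranks, we raise $2^s$ to the tight $2^{\Theta(s\log s)}$, using the same growing alphabet as [10]. Finally, avoiding the automaton does not make verification cheap: finding an entirely green period in a fair system is EXPSPACE-complete for Büchi specifications (Theorem 6.3).

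**Where the extra exponential comes from.** The rank of an infix depends on whether it can be *completed* to a rejected period. We design a language in which this asks whether one configuration of a program is reachable from another. The program runs in rounds of factorial length, and the colors compare consecutive rounds position by position. The Büchi automaton never makes this comparison itself. It only checks a special letter that does not occur in the words being colored.

Several ingredients are borrowed. Checking order constraints with a small Büchi automaton is Michel's idea [16, 14]. The recency order in Example 1.1 is a latest appearance record [12]. Our green letters mark the ends of minimal forbidden factors, which are studied in [3] and, in a variant, in [2]. An exponential lower bound for limit-average automata, for a different quantity, appears in [6].

Proofs are given in the appendix.

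## 2 Preliminaries

Positions start at 1. We write $w[j..k]$ for an infix, which is empty if $j=k+1$. A *lasso word* has the form $uv^\omega$. All languages are ω-regular. We write $u\sim_L u'$ if $uz\in L\Leftrightarrow u'z\in L$ for all infinite $z$. A finite word is *decided* if all its infinite extensions are in $L$ or none is.

An NBA is a nondeterministic Büchi automaton, possibly with several initial states. A DPA is a deterministic parity automaton, accepting when the least rank seen infinitely often is even.

We recall the definitions of [10], which build on [8, 4]. Let $w$ have no decided prefix. Its *natural rank* is the least $d\ge0$ such that:

- $d$ is even iff $w\in L$; and
- for some infinite set $I$ of positions, every word obtained by inserting, at the positions of $I$, words that preserve the $\sim_L$-class of the prefix either has natural rank below $d$ or agrees with $w$ on membership in $L$.

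The *infix rank* $\mathrm{rk}(u,v)$ is $-2$ if all extensions of $uv$ are in $L$, and $-1$ if none is. Otherwise it is the largest natural rank of a word $u(vz)^\omega$ with $vz$ nonempty and $uvz\sim_L u$, or $\infty$ if there is no such word. For a given $w$, put $\rho(j,k)=\mathrm{rk}(w[1..j-1],w[j..k])$.

**Definition 2.1 (Letter ranks [10]).** Define reset points, starting from $r(0)=1$. For $k\ge1$ let $i=r(k-1)$. Position $k$ is *influential* if some $j\in[i..k]$ satisfies $\rho(j,k)<\rho(j,k-1)$ and $\rho(j,k)=\rho(i,k)$.

1. If $k$ is influential, $r(k)$ is the largest $j\in[i..k]$ with $\rho(j,k)=\rho(i,k)$.
2. Otherwise, let $l\in[i..k]$ be least with $\rho(l,k)=\rho(k,k)$. Then $r(k)$ is the largest $j\in[l..k]$ such that $\mathrm{rk}(w[1..j-1],w[j..k]v)=\mathrm{rk}(w[1..l-1],w[l..k]v)$ for all finite $v$.

The *rank of the $k$-th letter* is $\rho(r(k),k)$.

For coloring, a letter that receives a negative rank is deleted before later ranks are computed. Suppose a letter receives rank $d'$ and its predecessor received $d$. It is *white* if $d'=-2$ and *black* if $d'=-1$. Otherwise it is *yellow* if $d<d'$, and in the remaining case *green* or *red* according to whether $d'$ is even or odd. Conventions for the first letter and for $\infty$ will not matter.

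For a lasso word $w$, let
$$\mathrm{val}_L(w)=\lim_{k\to\infty}\frac{\#\text{green}(w[1..k])-\#\text{red}(w[1..k])}{k}\in[-1,1].$$
This is the green–red component of the period value. We read that value as the average over the final loop of the robustness automaton, which is how it is computed in [10, Section 6]. Among accepted words without white or black letters, a larger $\mathrm{val}_L$ means a strictly more robust word. Our proofs use only these definitions from [10].

## 3 Requirements for an automaton that measures robustness

We prove upper bounds for a strong requirement and lower bounds for a weak one. The strong one is the defining purpose of the robustness automaton.

**Requirement 3.1 (Exact colors).** A *coloring machine* for $L$ is a deterministic automaton that outputs the color of each letter as it reads it.

One might hope to save states by giving up individual colors and keeping only their average. A *limit-average automaton* $\mathcal A$ [5] is a complete nondeterministic automaton with real weights on its transitions. The value $\mathcal A(w)$ is the supremum, over runs on $w$, of the limit inferior of the average weight. On a lasso word it is attained by a lasso run, given by a reachable cycle of maximum mean in the product of $\mathcal A$ with the word.

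**Requirement 3.2 (Separate the extremes).** For $\varepsilon>0$, a limit-average automaton $\mathcal A$ is *$\varepsilon$-faithful* to $L$ if $\mathcal A(w)>\mathcal A(w')$ for all lasso words $w,w'\in L$ with
$$\mathrm{val}_L(w)\ge1-\varepsilon\qquad\text{and}\qquad\mathrm{val}_L(w')\le-1+\varepsilon .$$

The requirement becomes weaker as $\varepsilon$ decreases. For $\varepsilon<1$ it is met by:

- every coloring machine, with weight $1$ on green, $-1$ on red and $0$ elsewhere;
- every automaton that respects strict inequalities of $\mathrm{val}_L$ on accepted lasso words;
- every automaton that approximates $\mathrm{val}_L$ on those words with error less than $1-\varepsilon$.

For comparison, one state with weight 0 already has error at most 1.

## 4 Towards the lower bound

Our lower bounds use a class of languages in which the colors have a simple description.

**Definition 4.1 (Recurrence language).** A language $L\notin\{\emptyset,\Sigma^\omega\}$ is a *recurrence language* if $L=(\Sigma^*Z)^\omega$ for some $Z\subseteq\Sigma^+$. We let $F$ be the set of finite words that occur infinitely often in some lasso word outside $L$.

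Such a language is prefix-independent. Hence $v\in F$ iff $(vz)^\omega\notin L$ for some $z$ with $vz$ nonempty. The set $F$ contains the empty word and is closed under infixes.

**Lemma 4.2 (Letter ranks in recurrence languages).** *Let $L$ be a recurrence language, and let $v$ be the longest suffix of $w[1..k-1]$ in $F$. The $k$-th letter has rank 1 if $v\,w[k]\in F$, and rank 0 otherwise.*

So rank 0 is green, and rank 1 is yellow after rank 0 and red after rank 1.

Next we turn a comparison of consecutive segments into a lower bound.

**Lemma 4.3 (Rearranging a run).** *Let $0<\delta<1$. Let $Y_\beta$, for $\beta$ in a finite nonempty set $C$, be nonempty words whose lengths differ by a factor of at most 2. Suppose that every infinite concatenation of these segments is in $L$, and that in such a concatenation every segment after the first*

- *is entirely green if its index equals that of its predecessor, and*
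- *has a fraction at least $1-\delta$ of red letters otherwise.*

*Then every $6\delta$-faithful limit-average automaton has more than $\delta|C|$ states.*

The proof takes an optimal run on a word that repeats each segment many times. It reorders the pieces of that run along an Euler tour, so that equal segments are rarely adjacent while the average weight is unchanged.

In Example 1.1 we can take permutations as segments. The green letters of a segment then form a common subsequence with the preceding segment, which gives a first bound.

**Theorem 4.4 (Deterministic specifications).** *The language $L^{\rm all}_s$ has a DPA with $s+1$ states and two ranks. For every fixed $\varepsilon\in(0,1)$, every $\varepsilon$-faithful automaton for it has $2^{\Omega(s\log s)}$ states.*

## 5 Defining the hard languages

### 5.1 Comparison systems

A *comparison system* has a finite set $R$ of registers. Each letter has a *guard*, which is a set of constraints of the forms $r>r'$ and $r\ge r'$, and a permutation of $R$. A letter can be executed from a valuation $R\to[1..|R|]$ that satisfies its guard, and it then permutes the register contents. The *language* of the system consists of the infinite words none of whose suffixes can be executed from any valuation.

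**Lemma 5.1 (Checking a comparison system).** *The language of a comparison system has an NBA with $2|R|$ states. Unless it is empty or universal, it is a recurrence language.*

A counter modulo $M$ is stored in registers $r_0,\dots,r_{M-1}$, indexed cyclically. It has value $v$ when
$$r_v<r_{v+1}<\dots<r_{v+M-1}.$$
Adding a constant rotates the registers. The test "$=v$" is the displayed chain. The test "$\ne v$" is $r_{v-1}<r_v$, which is correct whenever the counter has a value.

### 5.2 A program with long rounds

Fix $n\ge2$ and $0\le m<n$. The program has a line counter modulo 8, counters $i,b,c$ modulo $n$, and an array $a[0..n-1]$ of distinct values. The $j$-th array register holds $a[(i+j)\bmod n]$, so every change of $i$ also rotates these registers. Thus $a[i-1]$ and $a[i]$ are in fixed registers, and *swap* exchanges them. There are $4n+8$ *program registers* in all.

Each row of the table is a letter. It tests the line counter and the stated condition, performs the action, and sets the next line.

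| Line | Condition | Action | Next |
|---|---|---|---|
| 0 | $b\ne m$ | increment $b$ | 0 |
| 0 | none | increment $c$ | 1 |
| 1 | $c\ne0$ | increment $c$ | 1 |
| 1 | $c=0$ | none | 2 |
| 2 | $b\ne0$ | decrement $b$ | 2 |
| 2 | $b=0$ | none | 3 |
| 3 | $i\ne n-1$ | increment $i$ | 4 |
| 3 | $i=n-1$, $b=c=0$, $a[0]<\dots<a[n-1]$ | increment $i$ (this is the letter $\#$) | 0 |
| 4 | $i\ne0$, $a[i-1]>a[i]$ | swap, decrement $i$, increment $c$ | 4 |
| 4 | $i=0$ | none | 5 |
| 4 | $i\ne0$, $a[i-1]<a[i]$ | swap | 6 |
| 5 | $c\ne0$ | increment $i$, decrement $c$ | 5 |
| 5 | $c=0$ | none | 3 |
| 6 | $c\ne0$ | increment $i$, decrement $c$, swap | 6 |
| 6 | $c=0$ | none | 7 |
| 7 | $i\ne0$ | decrement $i$ | 7 |
| 7 | $i=0$ | none | 0 |

Lines 0–2 choose a *label* $b\in[0..m]$, wait for $n$ steps, and erase the label. Lines 3–7 advance the array to the next permutation. One such pass is a *block*.

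A *configuration* consists of the four counter values and the order type of $a$. From whatever valuation $\#$ is executed, its guard forces a unique configuration $\gamma_{\rm out}$ before it and a unique configuration $\gamma_{\rm in}$ after it. A *round* is an execution from $\gamma_{\rm in}$ to $\gamma_{\rm out}$ without $\#$.

**Lemma 5.2 (Rounds).** *Every maximal $\#$-free execution from $\gamma_{\rm in}$ is a round. It has $n!$ blocks, and the order type of $a$ at line 1 determines the number of the block. There is exactly one round for each label sequence $\beta\in[0..m]^{n!}$. The word $X_\beta$ of this round has length between $n\cdot n!$ and $(n+2m+O(1))\,n!$.*

For configurations on rounds, write $\gamma'\preceq\gamma$ if $\gamma$ is reachable from $\gamma'$ without $\#$. Since these executions all terminate, they contain no cycle, and $\preceq$ is a partial order.

### 5.3 Checkpoints and the colors they induce

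Add a counter $p$ modulo 2, and a *shadow* of each program register. No letter moves a shadow. The letter $\#$ now also requires $p=0$ and flips $p$. A new *checkpoint* letter $@$ requires $p=1$, flips $p$, and requires every program register to equal its shadow.

Thus, in any execution, $\#$ and $@$ alternate, and all checkpoints occur with the same contents of the program registers. Let $L_n$ be the language of this system for $m=\lfloor\sqrt n\rfloor$. It has 18 letters and $8n+18$ registers.

Although $@$ does nothing to the program, the need to place it somewhere determines $F$.

**Lemma 5.3 (Completion is reachability).** *$L_n$ is a recurrence language, and no $@$-free word with two occurrences of $\#$ is in $F$. Let $y$ be a suffix of $X_\beta$ that starts in configuration $\gamma$, and $y'$ a prefix of $X_{\beta'}$ that ends in $\gamma'$. Then*
$$y\,\#\,y'\in F\iff\gamma'\preceq\gamma .$$

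Put $Y_\beta=X_\beta\#$. Every infinite concatenation of these words is in $L_n$, since it has infinitely many $\#$ and no checkpoint.

**Lemma 5.4 (Colors compare rounds).** *In such a concatenation, let $Y_{\beta'}$ follow $Y_\beta$. If $\beta'=\beta$, then $Y_{\beta'}$ is entirely green. In general, it has at least $n-2$ red letters for each block in which $\beta$ and $\beta'$ differ.*

Choosing label sequences that differ almost everywhere and applying Lemma 4.3 gives the main result.

**Theorem 5.5 (Büchi specifications).** *$L_n$ is a prefix-independent language over 18 letters, has natural ranks 0 and 1 only, and has an NBA with $16n+36$ states. There is $\varepsilon_n=O(1/\sqrt n)$ such that, for all large $n$, every $\varepsilon_n$-faithful limit-average automaton for $L_n$ has more than $2^{(n-1)!}$ states. In particular, so does every coloring machine for $L_n$.*

## 6 Computing the colors

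### 6.1 A matching upper bound

Definition 2.1 inspects all suffixes since the last reset point. Each suffix can be summarized by a set of pairs of a state and a rank. These sets form a chain under inclusion, and it suffices to remember the chain.

**Theorem 6.1 (Upper bound).** *If $L$ has a DPA with $s$ states and ranks in $[0..\kappa-1]$, then it has a coloring machine with at most $s(\kappa+3)(s\kappa+2)^{s\kappa+1}$ states.*

This bounds the smallest coloring machine; we do not analyze the particular product construction of [10]. An NBA with $n$ states has an equivalent DPA with $2^{O(n\log n)}$ states and $O(n)$ ranks [17]. Together with Theorems 4.4 and 5.5, this gives the following.

**Corollary 6.2 (Tight bounds).** *Fix $\varepsilon\in(0,1)$. The worst-case size of the smallest coloring machine, and of the smallest $\varepsilon$-faithful limit-average automaton, is*

1. *$2^{2^{\Theta(n\log n)}}$ for NBAs with $n$ states, even over 18 letters;*
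2. *$2^{\Theta(s\log s)}$ for DPAs with $s$ states, a fixed number $\kappa\ge2$ of ranks, and unrestricted alphabets.*

### 6.2 Finding a green period

A *fair system* is an NBA whose accepted words are viewed as computations. Whether it has a computation satisfying an NBA specification can be decided in nondeterministic logarithmic space. Asking for an entirely green period is much harder.

**Theorem 6.3 (Green periods).** *Given a fair system $\mathcal K$ and an NBA for $L$, it is EXPSPACE-complete to decide whether $\mathcal K$ has a lasso computation $w$ with $\mathrm{val}_L(w)=1$. Hardness holds over a fixed alphabet, even when $L$ is a recurrence language that contains all computations of $\mathcal K$.*

The reduction uses the program as a clock. Checkpoints then make the colors compare cells in consecutive rows of a Turing machine computation.

## 7 Conclusions

For Büchi specifications, measuring robustness needs doubly exponentially many states in the worst case. This already happens for languages with two ranks, on which the other canonical representations listed in [10] are singly exponential. The cost does not come from insisting on the exact color of each letter: it is needed just to separate almost green periods from almost red ones. A variant of robustness with smaller limit-average automata must therefore give up the strict preference even between some of these extreme periods. We have not determined the exact dependence of Theorem 6.1 on the number of ranks.

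## A Omitted proofs

### Proof of Lemma 4.2

All finite words are $\sim_L$-equivalent, and none is decided. A word in $L$ splits into pieces from $\Sigma^*Z$. Insertions between the pieces keep it in $L$, so its natural rank is 0. Every word outside $L$ therefore has natural rank 1. Hence $\rho(j,k)$ is 1 if $w[j..k]\in F$ and 0 otherwise.

Let $\lambda(k)\le k+1$ be the starting position of the longest suffix of $w[1..k]$ in $F$. Since $F$ is closed under infixes, $\lambda$ is nondecreasing. Write $x\equiv y$ if $xz\in F\Leftrightarrow yz\in F$ for all $z$. We prove by induction on $k$:

- **(a)** If $k\ge1$ and $\lambda(k)>\lambda(k-1)$, then $r(k)=\lambda(k)-1$.
- **(b)** Otherwise, $w[r(k)..k]\equiv w[\lambda(k)..k]$.

The letter has rank 0 in case (a) and rank 1 in case (b), which is the lemma.

For $k=0$, (b) holds. For $k\ge1$, put $i=r(k-1)$ and $l=\max(i,\lambda(k-1))\le k$. In both cases of the induction hypothesis, $w[l..k-1]$ is the longest suffix of $w[i..k-1]$ in $F$, and it is equivalent to $w[\lambda(k-1)..k-1]$. Thus $w[l..k]\in F$ iff $\lambda(k)=\lambda(k-1)$.

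If $\lambda(k)>\lambda(k-1)$, then $\rho(i,k)=\rho(l,k)=0<\rho(l,k-1)$, so $k$ is influential. The largest $j$ with $\rho(j,k)=0$ is $\lambda(k)-1$, which gives (a).

Otherwise, $\rho(j,k)=\rho(j,k-1)$ for all $j\in[i..k]$: both are 0 for $j<l$ and 1 for $j\ge l$. So $k$ is not influential, and $l$ is the index of Definition 2.1(2). Hence $w[r(k)..k]\equiv w[l..k]\equiv w[\lambda(k)..k]$. ∎

### Proof of Lemma 4.3

Let $\mathcal A$ have at most $\delta|C|$ states. Put $P=\lceil1/\delta\rceil$, $v=\prod_{\beta\in C}Y_\beta^P$ and $w=v^\omega$. In a period, a fraction at most $\delta$ of the segments have a different index from their predecessor. They contain a fraction at most $2\delta$ of the letters, and all other letters are green. Hence $\mathrm{val}_L(w)\ge1-4\delta$.

Take an optimal lasso run on $w$ whose spoke reads a power of $v$ and whose loop reads $v^t$. Cut the loop into $E=tP|C|$ *arcs*, one for each segment. Each index belongs to exactly $tP$ arcs. For a state $q$, let $d(q)$ be the number of arcs that end in $q$, which equals the number that start in $q$. Let $M$ be a common multiple of the nonzero $d(q)$.

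Form a directed multigraph whose vertices are the arcs. Whenever $e$ ends and $e'$ starts in $q$, put $M/d(q)$ edges from $e$ to $e'$. Every vertex has indegree and outdegree $M$. The multigraph is strongly connected because it contains the original loop. So it has an Euler tour starting at the first arc.

This tour gives a loop of $\mathcal A$ that uses every arc $M$ times, and therefore has the same average weight as the original loop. With the original spoke, it is a run on a lasso word $w'\in L$. Thus $\mathcal A(w')\ge\mathcal A(w)$.

The tour has $ME$ edges. For each state $q$, at most
$$d(q)\cdot tP\cdot\frac{M}{d(q)}=tPM$$
of them join two arcs with the same index at $q$. In total there are at most $\delta|C|\,tPM=\delta ME$ such edges.

So segments that repeat their predecessor's index contain a fraction at most $2\delta$ of the letters in the period of $w'$. A fraction at most $3\delta$ of the letters is then not red, and $\mathrm{val}_L(w')\le-1+6\delta$. Hence $\mathcal A$ is not $6\delta$-faithful. ∎

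### Proof of Theorem 4.4

A DPA waits for $1,2,\dots,s$ in turn, and passes through a state of rank 0 after each completed sequence. For $s\ge2$, $L_s^{\rm all}$ is a recurrence language, and $F$ consists of the words that omit some letter. By Lemma 4.2, once all letters have appeared, a letter is green iff it is the one read least recently.

Let a permutation $\pi'$ follow a permutation $\pi$. A letter of $\pi'$ is green iff it comes first in $\pi$ among the letters not yet read in $\pi'$. So $\pi'$ is entirely green if $\pi'=\pi$. In general, its green letters form a common subsequence of $\pi$ and $\pi'$.

Put $\delta=\varepsilon/6$ and $g=\lfloor\delta s/2\rfloor$, with $s$ large. A fraction at most $\binom sg/g!$ of all permutations share a subsequence of length $g$ with a given one. Greedy selection gives a set $C$ of at least $g!/2^s=2^{\Omega(s\log s)}$ permutations, no two of which share such a subsequence.

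For distinct $\pi,\pi'\in C$, the segment $\pi'$ has at most $g-1$ green letters. It has at most $g$ yellow letters, since each follows a letter of rank 0. So at most $\delta s$ of its letters are not red, and Lemma 4.3 applies. ∎

### Proof of Lemma 5.1

Given $w$, place a token in each register and move the tokens by the permutations. Each constraint then compares two tokens. Let $G$ have an edge from the larger token to the smaller one for every constraint imposed infinitely often, marked if the constraint is strict.

From some position on, only the constraints of $G$ are imposed. So some suffix is executable iff these constraints are satisfiable. This holds iff no cycle of $G$ contains a marked edge, and in that case values in $[1..|R|]$ suffice.

The NBA remembers a register and one bit, and all its states are initial. On each letter it may move from $r$ to $r'$ along one constraint $r>r'$ or $r\ge r'$ of that letter. It then follows the letter's permutation. The bit records whether a strict constraint was just used, and such states are accepting.

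If $G$ has a cycle with a marked edge, the NBA traverses it forever, waiting on each token until the next constraint appears. Conversely, an accepting run eventually uses only edges of $G$, and uses some marked edge repeatedly. That edge lies on a cycle.

Finally, let $Z$ be the set of finite words executable from no valuation. There are finitely many valuations, so an infinite word is executable from none iff it has a prefix in $Z$. The language is therefore $(\Sigma^*Z)^\omega$. ∎

### Proof of Lemma 5.2

For $1\le k<n$, let $e_k\in[0..k]$ count the indices $j<k$ with $a[j]>a[k]$. These digits encode the order type of $a$ as the number $\sum_ke_k\,k!\in[0..n!-1]$. The increasing array has number 0. Permuting the first $k$ entries does not affect $e_k,e_{k+1},\dots$.

A block starts at line 0 with $i=b=c=0$. For a freely chosen label $x\in[0..m]$, lines 0–2 take $n+2x+2$ steps and restore these counter values. The rest of the block is deterministic.

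At line 3 we maintain the invariant that $c=0$ and $a[0..i]$ is increasing. Suppose $k=i+1<n$. Line 4 inserts $a[k]$ into the sorted prefix. This takes $e_k$ swaps and leaves $c=e_k$ and $i=k-e_k$. There are two cases, according to the old value of $e_k$.

- If $e_k=k$, line 5 returns to line 3 with $i=k$ and $c=0$. The first $k$ digits are now zero, and the invariant holds. This is a carry.
- If $e_k<k$, the last command of line 4 and the loop at line 6 move the entry at position $k-e_k-1$ to position $k$. That entry now has $e_k+1$ larger entries before it, and the prefix before it is increasing. So $e_k$ has been incremented and the lower digits are zero. Line 7 resets $i$ and ends the block.

Thus each block increments the number of the array. In the last block all digits carry, and the program reaches $\gamma_{\rm out}$, where only $\#$ is enabled.

Digit $k$ is processed in $n!/k!$ blocks, at a cost of $O(k)$ steps each time. So lines 3–7 take $O(n!)$ steps in the whole round, and the length bounds follow. ∎

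### Proof of Lemma 5.3

An $@$-free word with two occurrences of $\#$ is not executable, so it is not in $F$. In particular $\#^\omega\in L_n$.

Suppose $\gamma'\preceq\gamma$, and let $z$ lead from $\gamma'$ to $\gamma$ without $\#$. Start from a valuation that encodes $\gamma$, with $p=0$ and every shadow equal to its register. The word $y\#y'z$ returns to $\gamma$ and sets $p=1$. Contents are only permuted within each counter and within the array, so the program registers regain their original contents. Thus $@$ is enabled, and $(y\#y'z@)^\omega$ is executable. This shows that $L_n$ is not universal, so it is a recurrence language, and that $y\#y'\in F$.

Conversely, suppose that $y\#y'$ occurs infinitely often in an executable word. After the first $\#$, the program letters spell rounds separated by $\#$. Each round contains exactly one checkpoint, and all these checkpoints occur in the same configuration $\eta$.

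Consider a late occurrence of $y\#y'$. The configuration after it is $\gamma'$. The configuration before it is $\gamma$, since $y$ leads to $\gamma_{\rm out}$ and letters act injectively on configurations. The checkpoint of the round that ends with $y$ comes before $y$, so $\eta\preceq\gamma$. The checkpoint of the next round comes after $y'$, so $\gamma'\preceq\eta$. Hence $\gamma'\preceq\gamma$. ∎

### Proof of Lemma 5.4

For a configuration $\gamma'$ of round $\beta'$, let $h(\gamma')$ be the first configuration of round $\beta$ that is reachable from $\gamma'$ without $\#$. It exists because $\gamma_{\rm out}$ is reachable.

Suppose that the prefix $y'$ of $X_{\beta'}$ has been read, reaching $\gamma'$. By Lemma 5.3, the longest suffix in $F$ is $y\#y'$, where $y$ is the suffix of $X_\beta$ starting at $h(\gamma')$. By Lemma 4.2, a letter of $X_{\beta'}$ has rank 0 iff it changes the value of $h$. The closing $\#$ always has rank 0, because the longest suffix in $F$ before it already contains a $\#$.

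If $\beta=\beta'$, acyclicity gives $h(\gamma')=\gamma'$. Every letter changes $h$, so all letters are green.

Suppose the labels differ in some block. In that block, round $\beta'$ passes through $n$ consecutive configurations at line 1. None of them lies on round $\beta$, since each records both the block number and the label. Each has a unique successor. So they all have the same value of $h$. The $n-1$ letters between them have rank 1, and the last $n-2$ of these letters are red. ∎

### Proof of Theorem 5.5

The first sentence follows from Lemmas 5.1 and 5.3 and the proof of Lemma 4.2.

Put $N=n!$ and $g=\lceil6N/(m+1)\rceil$, with $n$ large. The fraction of label sequences that agree with a given one in at least $g$ blocks is at most
$$\binom Ng(m+1)^{-g}\le\Big(\frac{eN}{g(m+1)}\Big)^g\le2^{-g}.$$
Greedy selection, as in the Gilbert–Varshamov bound, gives a set $C$ of at least $2^g$ sequences, any two of which agree in fewer than $g$ blocks.

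By Lemma 5.2, the lengths of the $Y_\beta$ differ by a factor of at most 2. By Lemma 5.4, a segment that follows a different segment from $C$ has a fraction of red letters at least
$$\frac{(n-2)(N-g)}{(n+2m+O(1))N}=1-O(1/\sqrt n).$$
So Lemma 4.3 applies with some $\delta$ satisfying $1/\sqrt n\le\delta=O(1/\sqrt n)$. Put $\varepsilon_n=6\delta$. For large $n$ we have $\varepsilon_n<1$ and $\delta|C|\ge2^g/\sqrt n>2^{(n-1)!}$. ∎

### Proof of Theorem 6.1

We use the following result of Ehlers and Schewe [8]. A DPA can be converted in polynomial time into an equivalent *streamlined* DPA, with ranks on transitions and all states reachable, without adding states or increasing the largest rank. A *co-run* is a run that may jump once to a state with the same language. In a streamlined DPA, the natural rank of a word is the maximum, over its co-runs, of the least rank seen infinitely often.

The definition in [8] has no negative ranks. It agrees with ours on words without a decided prefix, because class-preserving insertions create no decided prefix.

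**Summarizing an infix.** Fix a streamlined DPA with state set $Q$. Let $S(u,v)\subseteq Q\times[0..\kappa-1]$ contain $(q,d)$ when the following holds: from some state with language $u^{-1}L$, the run on $v$ reaches $q$ and is the beginning of a nonempty closed walk whose ranks are all at least $d$. These sets have three properties.

1. $S(u,v)$ and the class of $uv$ determine $\mathrm{rk}(u,v)$.
2. $S(u,v\sigma)$ consists of the pairs $(q',d)$ such that $(q,d)\in S(u,v)$ for some transition $q\xrightarrow{\sigma}q'$ on a closed walk with ranks at least $d$. In particular, it is a monotone function of $S(u,v)$.
3. $S(u,\sigma v)\subseteq S(u\sigma,v)$.

Property 2 follows by joining closed walks, and property 3 by rotating one.

For property 1, the class of $uv$ settles the negative cases. Otherwise, we claim that the rank is the largest $d$ occurring in $S(u,v)$, or $\infty$ if the set is empty.

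A closed walk labeled $vz$ as in the definition of $S(u,v)$ gives $uvz\sim_Lu$. It also gives a co-run on $u(vz)^\omega$ whose ranks are eventually at least $d$. Conversely, let $uvz\sim_Lu$ with $vz$ nonempty. Any co-run on $u(vz)^\omega$ eventually repeats a closed walk labeled by a power of $vz$, based at a state with language $u^{-1}L$. The least rank of this walk occurs in $S(u,v)$. Such words have no decided prefix, since $uv$ is not decided. The result of [8] now proves the claim.

**The machine.** Write $S_{j,k}=S(w[1..j-1],w[j..k])$. After $k$ letters, the machine stores the class of $w[1..k]$ and the family
$$\{S_{j,k}:r(k)\le j\le k\}.$$
By property 3, $S_{j,k}$ increases with $j$, so this family is a chain.

To process letter $k$, put $i=r(k-1)$. Add $S_{k,k-1}$ to the stored chain; it depends only on the stored class. Property 2 then gives all pairs $(S_{j,k-1},S_{j,k})$ for $j\in[i..k]$. They are ordered by inclusion as their indices are, up to repetitions.

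By properties 1 and 2, every test in Definition 2.1 depends on its indices only through these pairs. So the machine can determine $S_{r(k),k}$, and with it the rank of the letter. The new chain consists of those $S_{j,k}$ that contain $S_{r(k),k}$.

A chain of subsets of an $M$-element set is determined by its length and by the number of its members that contain each element. Hence there are at most $(M+2)^{M+1}$ chains, and here $M\le s\kappa$. There are at most $s$ classes.

To output colors, also store the last computed rank, which has at most $\kappa+3$ values. When the new rank is negative, keep the old class and chain; this implements deletion of the letter. ∎

### Proof of Theorem 6.3

**Membership.** Determinize the specification and streamline the result. A state of the machine of Theorem 6.1 then has exponential length. Its transitions can be computed in exponential space: the test over all $v$ in Definition 2.1(2) is a reachability question on triples of a class and two sets $S$.

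The colors of a lasso word are ultimately periodic, so $\mathrm{val}_L(w)=1$ iff $w$ is eventually all green. It therefore suffices to search the product of the machine with $\mathcal K$ for a reachable green cycle through an accepting state of $\mathcal K$. By Savitch's theorem, exponential space suffices.

**Hardness: the machine to be simulated.** Fix a deterministic one-tape Turing machine $\mathcal M$ that decides an EXPSPACE-complete language in exponential space. Modify it to restore its initial configuration after accepting, and to stay in a sink state after rejecting. Its initial configuration then recurs iff it accepts.

Given an input, choose $n$ polynomial in its length so that $n!$ exceeds the space used. With $m=0$, the program of Section 5.2 is a deterministic *clock*. It cycles through $T\ge n!$ distinct configurations, with one $\#$ per cycle.

Write the computation of $\mathcal M$ as a sequence $z$ of rows of length $T$ over a fixed alphabet $\Gamma$. Each row is a configuration followed by a border symbol. As usual, a fixed function $f$ satisfies
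$$z_{j+T}=f(z_{j-1},z_j,z_{j+1}).$$
A *tile* is an element of $\Gamma^3$. A tile $t'$ *matches* $t$ if its middle symbol is $f(t)$.

**The specification.** Take the clock registers, a counter holding a tile, and a counter $o$ modulo 2. Give all these registers shadows. Add the counter $p$ modulo 2. There are three kinds of letters.

- A *step* $(\sigma,t,t')$ executes the clock letter $\sigma$. It also requires tile $t$ and $o=0$, changes the tile to $t'$, and flips $o$. If $\sigma=\#$, it requires $p=0$ and flips $p$.
- The *pause* $\circ$ requires $o=1$ and flips $o$.
- A *checkpoint* $@(t',t)$ exists whenever $t'$ matches $t$. It requires tile $t'$, $p=1$, and equality of the registers with their shadows. It changes the tile to $t$ and flips $p$.

The alphabet is fixed. By Lemma 5.1, the language $L$ of this system has an NBA with $O(n)$ states.

We have $\circ^\omega\in L$. On the other hand, consider one clock cycle with pauses that changes a tile $t$ to a matching $t'$. Followed by $@(t',t)$, it can be repeated forever. So $L$ is a recurrence language and $\circ\in F$.

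Consider any execution with infinitely many $\#$. Two consecutive late checkpoints occur in the same clock configuration and with the same value of $o$, and exactly one $\#$ lies between them. Hence:

> $(*)$ Between consecutive late checkpoints there are exactly $T$ steps and $T$ pauses.

**The system.** The computations of $\mathcal K$ alternate steps and pauses, have no checkpoints, and satisfy three conditions:

- the $j$-th step is $(\sigma_j,t_{j-1},t_j)$, where $t_j=(z_{j-1},z_j,z_{j+1})$ for some sequence $z$;
- $z_j$ is the border symbol iff $\sigma_j=\#$;
- infinitely many rows between borders consist of the initial configuration of $\mathcal M$, padded with any number of blanks.

An NBA of polynomial size checks these conditions. Every computation has infinitely many $\#$ and no checkpoint, so it is in $L$.

**If $\mathcal M$ accepts.** Its periodic computation, extended periodically to the left to define the first tiles, together with the clock gives a lasso computation $w$ of $\mathcal K$.

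An infix $v$ of length $2T$ contains steps $j+1,\dots,j+T$ for some $j$, and $t_{j+T}$ matches $t_j$. So $(v\,@(t_{j+T},t_j))^\omega$ is executable, and $v\in F$. An infix of length $2T+1$ contains $\#$ and no checkpoint, so by $(*)$ it is not in $F$. By Lemma 4.2, all letters after the first $2T$ are green.

**If $\mathcal K$ has an eventually green computation $w$.** Take a late step, say the $j$-th. Let $v$ be the longest suffix in $F$ of the prefix of $w$ ending with this step. The next pause is green, so $v\circ\notin F$. Since $\circ\in F$, the word $v$ is nonempty.

Take an executable lasso word in which $v$ recurs at a fixed place in the period. There $v$ is followed neither by a step, because $o=1$, nor by a pause, because $v\circ\notin F$. So it is followed by a checkpoint. Consequently all checkpoints occur with $o=1$, and each is immediately followed by a pause.

Exchange every checkpoint with the pause that follows it. The resulting lasso word is still executable, once the two shadows of $o$ are exchanged. Unless the chosen occurrences of $v$ were immediately preceded by a checkpoint, $v\circ$ now occurs infinitely often, contradicting $v\circ\notin F$.

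Thus, in the original executable word, $v$ is exactly the infix between two consecutive checkpoints. By $(*)$, its steps are those numbered $j-T+1,\dots,j$ in $w$, and exactly one of them carries $\#$. Every checkpoint is entered with tile $t_j$, and the one before $v$ leaves tile $t_{j-T}$. So $t_j$ matches $t_{j-T}$, that is, $z_j=f(t_{j-T})$.

This holds for all large $j$. Hence the rows eventually have length $T$ and follow the transition rule of $\mathcal M$. Infinitely many of them are the initial configuration, so that configuration recurs and $\mathcal M$ accepts. ∎
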